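\documentclass[preprint,10pt]{elsarticle}

\usepackage[margin=3cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{{\mathbb R}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{frontmatter}

\title{The circular law for matrices with independent diagonals\\ and non-degenerate, decaying correlations}
\author{Claude}
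\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider real non-symmetric random matrices with independent diagonals. The entries are centered with bounded moments of all orders, and the covariance matrices of the diagonals are uniformly bounded from below. Apart from this, the dependence along a diagonal is arbitrary. We prove that the empirical spectral distribution (ESD) is asymptotically determined by the covariances alone. If the variances equal one and the correlations decay, uniformly over the diagonals but at any speed, the ESD converges in probability to the circular law. In this case, for each $|z|<1$, the least singular value of the matrix shifted by $z$ is at least $n^{-1-\varepsilon}$ with probability tending to one. No density and no mixing condition is needed. The diagonals may be ergodic processes of entropy zero, such as the Rudin--Shapiro process.
\end{abstract}

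\end{frontmatter}

\section{Introduction}

The circular law says that the eigenvalues of a normalized matrix with i.i.d.\ entries become uniformly distributed on the unit disc. It goes back to Girko \cite{Girko} and Bai \cite{Bai}, and Tao and Vu \cite{TV} proved it assuming only a finite variance. Its symmetric counterpart, the semicircle law, is known to survive very strong dependence. Friesen and L\"owe \cite{FL1,FL2} studied symmetric matrices with independent diagonals. In response to a question of Deninger, L\"owe \cite{Loewe} filled these diagonals with ergodic processes and obtained the semicircle law when the correlations tend to zero uniformly over the diagonals. Nothing beyond covariances and moment bounds is used there. We ask whether covariances still suffice when the symmetry is dropped.

Moments do not determine the ESD of a non-normal matrix. One has to control the small singular values of the shifted matrix $\X_n-z$, including the least one. The usual arguments do this with the randomness that is left in one row or one entry when the rest is frozen. For ergodic diagonals there may be almost none: a whole diagonal can be a function of two real parameters, or take only $O(n)$ values. The known circular laws for dependent entries do not cover this situation. They concern, for instance, log-concave \cite{AC} or exchangeable \cite{ACW} entries, or correlated pairs of transposed entries (see \cite{HS} for recent results). The closest work is that of Alt and Kr\"uger \cite{AK}. They treat general correlations, but need fast decay of the correlations between arbitrary functions of the entries. They also assume either a bound on the least singular value or conditional densities. The universality theorems of Brailovskaya and van Handel \cite{BvH} do apply to independent diagonals, but they do not resolve singular values of order $1/n$. For matrices whose rows come from the skew shift, the limiting distribution of the singular values is studied in \cite{ALY}.

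In this note we show that covariances do suffice, provided all moments are bounded and the covariance matrices of the diagonals are bounded from below. Two such ensembles with the same covariances have asymptotically the same ESD. For unit variances and decaying correlations the limit is the circular law. For a stationary diagonal the lower bound means that the spectral density is bounded away from zero. It excludes Toeplitz matrices and purely singular spectral measures, about which we prove nothing.

The proof has two main steps. First we control the singular values and vectors of $\X_n-z$ down to the scale $n^{-1+\varepsilon}$. For this we use an interpolation that behaves like the addition of Gaussian noise, although its endpoint $\X_n$ need not contain any. Then we resample a few of the short diagonals in a corner of the matrix. On the few small singular directions their sum acts like a Gaussian matrix, and this pushes the least singular value away from zero.

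Several ideas are borrowed. Following the resolvent along characteristics is as in \cite{vSW}. Combining this with a comparison argument is the zigzag strategy of \cite{CEH}, and a lower bound on the covariance is used to split off a Gaussian component in \cite{EHR}. Our Schatten norm estimates are a form of eigenstate thermalization \cite{CES}. That flat eigenvectors let a localized perturbation act like a mean-field one is known from band matrices \cite{BEYY}. The limiting potential below is that of a free sum with a circular element, cf.\ \cite{BYZ}.

Section 2 contains the model and the results. The proofs are given in Section 3, which ends with examples.

\section{Main Results}

For each $n$ let $a(p,q)$, $1\le p,q\le n$, be real random variables, which may depend on $n$. Put
\[
\X_n(p,q)=\frac{1}{\sqrt n}\,a(p,q),\qquad \mu_n=\frac1n\sum_{k=1}^n\delta_{\lambda_k},
\]
where $\lambda_1,\dots,\lambda_n\in\CC$ are the eigenvalues of $\X_n$. For $|r|<n$ let $Z^{(r)}=(a(p,p+r))_p$ be the $r$-th diagonal and $C_r$ its covariance matrix. We make three assumptions.
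\begin{itemize}
\item[(A1)] The $2n-1$ vectors $Z^{(r)}$ are independent.
\item[(A2)] $\E\, a(p,q)=0$, and $\sup_n\max_{p,q}\E|a(p,q)|^k<\infty$ for every $k$.
\item[(A3)] There is $c\in(0,\frac12]$ such that $C_r\ge 2cI$ for all $n$ and $r$.
\end{itemize}
The circular law is the uniform distribution on $\{|z|\le1\}$.

\begin{theorem}\label{main}
Assume (A1)--(A3).
\begin{itemize}
\item[(i)] Let $\mu_n'$ be the ESD of a second ensemble satisfying (A1)--(A3) with the same matrices $C_r$. Then $\int\varphi\,d\mu_n-\int\varphi\,d\mu_n'\to0$ in probability for all bounded continuous $\varphi$.
\item[(ii)] If $\E\,a(p,q)^2=1$ for all $p,q$, and the operator norms satisfy
\begin{equation}\label{decay}
\max_r\|C_r\|=o(n),
\end{equation}
then $\mu_n$ converges weakly in probability to the circular law.
\item[(iii)] If $C_r(p,p')=\gamma(p-p')$ for a fixed covariance function $\gamma$, then $\mu_n$ converges weakly in probability to a deterministic measure that depends only on $\gamma$. If $\gamma(0)=1$ and the spectral measure of $\gamma$ has no atoms, this is the circular law.
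\end{itemize}
\end{theorem}

Condition \eqref{decay} holds whenever $|C_r(p,p')|\le\rho(|p-p'|)$ and $\frac1n\sum_{t\le n}\rho(t)\to0$. No rate is required. In particular, (ii) applies to all matrices with (A1) and (A2) whose entries are uncorrelated with variance one.

We write $s_{\min}$ for the least singular value. The first bound in the next theorem has the same order as for i.i.d.\ entries, up to the factor $n^{-\varepsilon}$.

\begin{theorem}\label{small}
Under the assumptions of Theorem \ref{main}(ii) let $|z|<1$ and $\varepsilon>0$. There is a constant $C$ such that, with probability tending to one,
\[
s_{\min}(\X_n-z)\ge n^{-1-\varepsilon},
\]
and for all $\eta\ge n^{-1+\varepsilon}$ at most $Cn\eta$ singular values of $\X_n-z$ lie in $[0,\eta]$.
\end{theorem}

\section{Proof of Theorems \ref{main} and \ref{small}}

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for the unnormalized Schatten norms. For $2n\times2n$ matrices put $\av{M}=\frac1{2n}\tr M$. For an $n\times n$ matrix $M$ let
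\[
\widehat M=\begin{pmatrix}0&M\\ M^*&0\end{pmatrix},\qquad J=\begin{pmatrix}I&0\\0&-I\end{pmatrix}.
\]
Constants $C$ do not depend on $n$, and $a\lesssim b$ means $a\le(\log n)^Cb$. We always take $n$ large.

We begin with the candidate for the limit. Let $\Gamma_n$ be the centered Gaussian matrix with independent diagonals whose $r$-th diagonal has covariance $(C_r-cI)/n$. Let $\nu_{n,z}$ be the expected empirical distribution of the singular values of $\Gamma_n-z$. Its second moment is at most $C+|z|^2$, and singular values are $1$-Lipschitz in $z$. So every subsequence has a further subsequence along which $\nu_{n,z}\Rightarrow\nu_z$ for all $z\in\CC$. We work along such a subsequence and define
\[
L(z,\omega)=\frac12\int\log(s^2+\omega^2)\,d\nu_z(s),\qquad
\cU(z)=\max_{\omega\ge0}\Big(L(z,\omega)-\frac{\omega^2}{2c}\Big),
\]
as well as the open set
\[
\cD=\Big\{z:\ c\int s^{-2}\,d\nu_z(s)>1\Big\}.
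\]
For $z\in\cD$ the maximum is attained at the unique $\omega_z\in(0,\sqrt c]$ with $c\int(s^2+\omega_z^2)^{-1}d\nu_z=1$. For $z\notin\cD$ it is attained at $\omega=0$. These objects depend only on $c$ and the covariances. Most of the work goes into the following statement.

\begin{proposition}\label{prop}
Assume (A1)--(A3). Let $z\in\cD$ and $0<\varepsilon\le10^{-4}$. With probability tending to one,
\begin{itemize}
\item[(a)] for all $\eta\ge n^{-1+\varepsilon}$, at most $Cn\eta$ singular values of $\X_n-z$ lie in $[0,\eta]$;
\item[(b)] $s_{\min}(\X_n-z)\ge n^{-1-100\varepsilon}$.
\end{itemize}
Moreover, $\frac1n\log|\det(\X_n-z)|\to\cU(z)$ in probability.
\end{proposition}

We fix $z$, $\varepsilon$ and a constant $K\ge3$, and put
\[
\zeta=n^{-\varepsilon/1200},\qquad \ell=\lceil n^{1-200\varepsilon}\rceil .
\]

\medskip\noindent\textbf{Reduction to polynomially many values.}
We may generate $Z^{(r)}$ by drawing $n^{20}$ independent copies of it and then picking one of them uniformly at random. By (A2), Markov's inequality and a union bound, the following holds with probability tending to one. All entries of all copies are bounded by $\frac12\zeta^{-1}$, and all empirical means and covariances of entries are within $n^{-7}$ of the true ones. It suffices to prove Proposition \ref{prop} conditionally on an arbitrary sequence of such samples. Under this conditioning
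\[
\X_n=\bar X+\sum_rV_r ,
\]
where $\bar X$ is deterministic with $\|\bar X\|_2\to0$, and the $V_r$ are independent and centered. The matrix $V_r$ is supported on the $r$-th diagonal, where it has covariance $C_r'/n$ with $\|C_r'-C_r\|\le n^{-6}$. In particular $C_r'\ge cI$. The set $\cV$ of all possible values of all $V_r$ satisfies
\begin{equation}\label{pool}
\#\cV\le 2n^{21},\qquad \|V\|\le\zeta^{-1}n^{-1/2}\quad(V\in\cV).
\end{equation}
Let $\Gamma'$ be defined like $\Gamma_n$ with $C'_r$ in place of $C_r$, independently of the $V_r$. Since $\|A^{1/2}-B^{1/2}\|\le\|A-B\|^{1/2}$ for $A,B\ge0$, it can be coupled to $\Gamma_n$ so that $\E\|\Gamma'-\Gamma_n\|_2^2\to0$.

\medskip\noindent\textbf{A continuity principle.}
For $u\in[0,1]$ put
\[
X_u=\bar X+\sqrt u\,\sum_rV_r+\sqrt{1-u}\;\Gamma',\qquad \cL=\partial_u+\frac{c}{2n}\Delta_X .
\]
Here $\Delta_X$ is the Laplacian on $\R^{n\times n}$. We have $X_1=\X_n$, and the covariance of $X_u$ grows at the rate $c/n$ times the identity. The next lemma says that $X_u$ may be treated like a Brownian motion which is stopped when one of a list of bounds fails. By $\partial^k$ we denote any $k$-fold derivative in $X$ in directions taken from $\cV$.

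\begin{lemma}\label{cont}
Let $F_i:[0,1]\times\R^{n\times n}\to\CC$ be at most $n^C$ smooth bounded functions with bounded derivatives. Let $\delta>0$ be fixed and let $\kappa\ge0$ satisfy $\int_0^1\kappa(u)\,du\le n^{-\delta}$. Suppose that at every point $(u,X)$ with $\max_i|F_i|\le1$ we have, for all $i$ and $k=1,2,3$,
\begin{equation}\label{hyp}
\mathrm{Re}\big(\overline{F_i}\,\cL F_i\big)\le\kappa|F_i|,\qquad
\frac1n\|\nabla_X F_i\|_2^2\le\kappa,\qquad
|\partial^kF_i|\le\Big(\frac\kappa n\Big)^{k/3}.
\end{equation}
If $\PP(\max_i|F_i(0,X_0)|>n^{-\delta})\to0$, then $\PP(\max_i|F_i(1,X_1)|>1)\to0$.
\end{lemma}

\begin{proof}
Choose a fixed integer $q\ge2$ so large that $N:=n^{C/(2q)}\le n^{\delta/6}$. Let $\chi$ be smooth and nondecreasing with $\chi(0)=0$ and $\chi=1$ on $[1,\infty)$. Put $\psi=\chi(\sum_i|F_i|^{2q})$. All derivatives of $\psi$ vanish unless $\sum_i|F_i|^{2q}<1$. In that case \eqref{hyp} holds, and $\sum_i|F_i|^{2q-k}\le N^k$ by H\"older's inequality. So the chain rule and $\chi'\ge0$ give, at every point,
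\begin{equation}\label{psi}
\cL\psi\le CN^2\kappa,\qquad|\partial^3\psi|\le CN^3\kappa/n .
\end{equation}
Let $V_r'$ be an independent copy of $V_r$. Gaussian integration by parts in $\Gamma'$ yields
\[
\frac{d}{du}\E\,\psi(u,X_u)=\E\,\cL\psi(u,X_u)+\frac12\sum_r\E\Big[u^{-1/2}\partial_{V_r}\psi(u,X_u)-\partial^2_{V_r'}\psi(u,X_u)\Big].
\]
Expand both terms in the bracket around $X_u-\sqrt u\,V_r$, which is independent of $V_r$ and $V_r'$. The term of first order has mean zero, and the terms of second order cancel in expectation. By \eqref{psi} the remainder is at most $CN^3\kappa/n$. Hence
\[
\E\,\psi(1,X_1)\le\E\,\psi(0,X_0)+CN^3n^{-\delta}\to0 .\qedhere
\]
\end{proof}

\medskip\noindent\textbf{Resolvent estimates.}
For $X\in\R^{n\times n}$ let $H=\widehat{X-z}$. Its eigenvalues are $\pm$ the singular values of $X-z$. For real $\eta\ne0$ put
\[
G(\eta)=(H-i\eta)^{-1},\qquad Y(\eta)=\mathrm{Im}\,G(\eta)=\eta(H^2+\eta^2)^{-1},\qquad y(\eta)=\av{Y(\eta)} .
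\]
The block diagonal part of $G(\eta)$ is $iY(\eta)$. It is odd in $\eta$, and each of its two blocks has trace $iny(\eta)$. The off-diagonal part $H(H^2+\eta^2)^{-1}$ is even in $\eta$. Also $JG(\eta)=-G(-\eta)J$.

Let $m(\omega)$ be the expectation of $y(\omega)$ for $X=X_0$. Then $m\to\partial_\omega L(z,\cdot)$ locally uniformly on $(0,\infty)$. Our characteristics are
\[
\eta(u,\omega)=\omega-cu\,m(\omega),\qquad D=\partial_\omega\eta=1-cu\,m'(\omega).
\]
Since $m(\omega)/\omega$ is decreasing, there is a unique $\omega_*$ with $\eta(1,\omega_*)=n^{-1+\varepsilon}$, and $\omega_*\to\omega_z>0$. On $[\omega_*,K]$ we have $C^{-1}\le m\le\omega/c$ and $|m'|\le C$. Jensen's inequality gives $m'\le m/\omega-2m^2$. Hence $D\ge1-u+2cum^2$, and so $C^{-1}\le D\le C$. The smallest scale at time $u$ is
\[
\eta_u:=\eta(u,\omega_*)=n^{-1+\varepsilon}+c(1-u)m(\omega_*),\qquad j_u:=n\eta_u\ge\zeta^{-1200}.
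\]
Let $\omega_a=\omega_*+(2^a-1)\eta_1$ for those integers $a\ge0$ for which this is at most $K$. Define the weight
\[
\Omega=I+\sum_aY\big(\eta(u,\omega_a)\big),\qquad x=\Omega^{1/2}.
\]
The sum has $O(\log n)$ terms, and $\eta(u,\omega_a)$ is comparable to $\eta_u+2^a\eta_1$. Therefore
\begin{equation}\label{weight}
(H^2+\eta_u^2)^{-1/2}\le C\,\Omega .
\end{equation}

Next we define a family $\cA$ of Hermitian test matrices, with sizes $\alpha_p(A)$ for $p\in\{2,4,6,8\}$. It contains the off-diagonal matrices $\widehat V$ and $iJ\widehat V$ for all nonzero $V\in\cV$. For these we put $\alpha_p(A)=\av{|A|^p}^{1/p}$. It also contains the two block diagonal matrices
\[
A_L=\diag(\Pi_L-\pi_LI,\,0),\qquad A_R=\diag(0,\,\Pi_R-\pi_RI),
\]
for which we put $\alpha_p(A)=\eta_u^{1/30-1/2}$. Here $\Pi_L$ and $\Pi_R$ are the projections onto the first and the last $\ell$ coordinates. The numbers $\pi_L,\pi_R$ are defined by $\E\av{Y(\omega_*)A_L}=\E\av{Y(\omega_*)A_R}=0$ for $X=X_0$. By Jensen's inequality the diagonal entries of $\E\,Y(\omega_*)$ lie in $[C^{-1},C]$. Thus
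\begin{equation}\label{pi}
C^{-1}\ell/n\le\pi_L,\pi_R\le C\ell/n .
\end{equation}
For every $A\in\cA$, the matrix $JA$ is a unimodular multiple of a member of $\cA$ of the same size.

With $\eta=\eta(u,\omega)$ put
\[
e=y(\eta)-m(\omega),\qquad f=\partial_\omega e,\qquad g_A=\av{G(\eta)A}.
\]
Let $\omega$ run through an $n^{-10}$-net of $[\omega_*,K]$ of polynomial size that contains all $\omega_a$. Consider the bounds
\begin{align}
|De|&\le j_u^{-1/30},\qquad |Df|\le\zeta/\eta,\label{B1}\\
|\partial_\omega g_A|&\le\zeta^{-1}\alpha_2(A)\,\eta^{-1/2}&&(A\in\cA),\label{B2}\\
|g_A|&\le\eta_1^{1/30}&&(A\in\{A_L,A_R\},\ \omega=\omega_*),\label{B3}\\
\|xAx\|_p^p=\tr(\Omega A)^p&\le\zeta^{-p^2}\,n\,\eta_u^{1-p/2}\,\alpha_p(A)^p&&(A\in\cA,\ p=2,4,6,8).\label{B4}
\end{align}

\begin{lemma}\label{apriori}
With probability tending to one, \eqref{B1}--\eqref{B4} hold at $(u,X)=(1,\X_n)$.
\end{lemma}

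\begin{proof}
Let the $F_i$ be the functions $De$, $Df$, $\partial_\omega g_A$, $g_A$ and $\tr(\Omega A)^p$ appearing above, each divided by its bound. We apply Lemma \ref{cont} with $\kappa=\zeta^{1/2}/\eta_u$ and $n^{-\delta}=\zeta^{1/3}$.

At $u=0$ all spectral parameters are of order one. Hence the $F_i$ from \eqref{B2} and \eqref{B4} are $\lesssim\zeta$. The functions in \eqref{B1} and \eqref{B3} have mean zero at $X_0$ and are $Cn^{-1/2}$-Lipschitz for $\|\cdot\|_2$. The covariance operator of $\Gamma'$ is bounded by $C$, because $\tr C_r'\le Cn$. By Gaussian concentration all these functions are at most $n^{-1/3}$ with probability tending to one. This verifies the initial condition.

Now fix a point $(u,X)$ at which \eqref{B1}--\eqref{B4} hold. By Lipschitz continuity, \eqref{B1} and \eqref{B2} hold up to a factor $2$ for all $\omega\in[\omega_*,K]$. Write $j=j_u$, $\alpha=\alpha_2(A)$ and $G=G(\eta)$, and recall that $\eta\ge\eta_u$. From \eqref{pool}, \eqref{weight}, \eqref{B1} and \eqref{B4} we obtain
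\begin{gather}
y(\eta)\le C,\qquad\av\Omega\lesssim1,\qquad\|G\|_2^2\le Cn/\eta,\qquad\|GAG\|_2\le C\zeta^{-2}\alpha\sqrt n/\eta,\label{C1}\\
\|x\widehat Vx\|_2\le\zeta^{-3},\qquad\|x\widehat Vx\|\le\theta:=\zeta^{-9}j^{-3/8}\qquad(V\in\cV).\label{C2}
\end{gather}
The last bound uses $p=8$. For $A\in\{A_L,A_R\}$ we will also use
\begin{equation}\label{C3}
\alpha\sqrt{\eta_u}=\eta_u^{1/30}=\zeta^{40}j^{1/30}\eta_1^{1/30}.
\end{equation}
We check the three conditions in \eqref{hyp}, starting with the last one.

\emph{Directional derivatives.} The derivative $\partial^kG$ is a sum of products $\pm G\widehat V^{(1)}G\cdots\widehat V^{(k)}G$. By \eqref{weight}, $G=xwx$ with $\|w\|\le C$. Hence
\[
|\partial^ke|\lesssim\theta^k,\qquad
|\partial^kg_A|\le\frac Cn\|xAx\|_2\,\zeta^{-3}\theta^{k-1}\le C\zeta^{-5}\alpha\, n^{-1/2}\theta^{k-1}.
\]
Since $\partial_\omega G=iDG^2$, an additional derivative in $\omega$ costs a factor $C/\eta$. In the same way $\partial^k\Omega=xw'x$ with $\|w'\|\lesssim\theta^k$. So H\"older's inequality gives $|\partial^k\tr(\Omega A)^p|\lesssim\theta^k\|xAx\|_p^p$. After dividing by the bounds, and using \eqref{C3} for \eqref{B3}, we find in all cases
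\[
|\partial^kF_i|\lesssim j^{1/30}\theta^k\le\big(\zeta^{-9}j^{-1/120}j^{-1/3}\big)^k\le\big(\zeta j^{-1/3}\big)^k .
\]
This suffices, because $(\kappa/n)^{1/3}=\zeta^{1/6}j^{-1/3}$.

\emph{Gradients.} We have $\|\nabla_X e\|_2\le C\|G^2\|_2/n$ and $\|\nabla_X g_A\|_2\le C\|GAG\|_2/n$. Again $\partial_\omega$ costs a factor $C/\eta$. Let $S$ be the set of the numbers $\pm\eta(u,\omega_a)$. For $s\in S$ we have $G(s)G(s)^*\le\Omega/\eta_u$, and therefore
\begin{equation}\label{fact}
G(s)=\eta_u^{-1/2}xw_s=\eta_u^{-1/2}w_sx,\qquad\|w_s\|\le1 .
\end{equation}
Put $B=xAx$ and $M_k=A(\Omega A)^{k-1}$, so that $xM_kx=B^k$. Then
\[
\|\nabla_X\tr(\Omega A)^p\|_2\le C\sum_{s\in S}\|G(s)M_pG(s)\|_2\lesssim\|B\|_p^p/\eta_u .
\]
With \eqref{C1} and \eqref{C3} this gives $\frac1n\|\nabla_X F_i\|_2^2\lesssim1/(j\eta_u)$ in all cases, which suffices.

\emph{Drift.} The right-hand sides of \eqref{B1}--\eqref{B4} are nondecreasing in $u$. Differentiating them therefore contributes a nonpositive amount to $\mathrm{Re}(\overline{F_i}\cL F_i)$. So it is enough to show that $\cL$ applied to each numerator is $\lesssim\zeta/\eta_u$ times its bound.

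Let $W$ have i.i.d.\ real standard Gaussian entries. For a block matrix $P=(P_{ab})_{a,b=1,2}$,
\begin{equation}\label{wick}
\E\,\widehat WP\widehat W=\diag\big((\tr P_{22})I,(\tr P_{11})I\big)+P^\sharp,\qquad
P^\sharp=\begin{pmatrix}0&P_{21}^T\\P_{12}^T&0\end{pmatrix}.
\end{equation}
Note that $\|P^\sharp\|\le\|P\|$ and $\|P^\sharp\|_2\le\|P\|_2$. We have $\frac12\Delta_XG=\E\,G\widehat WG\widehat WG$ and $\partial_uG=-icmG^2$. Hence
\begin{equation}\label{LG}
\cL G=G\Big(ic\,e+\frac cnG^\sharp\Big)G .
\end{equation}
Taking the trace gives
\[
\cL e=c\,e\av{G^2}-\frac{ic}n\av{G^\sharp G^2}.
\]
We differentiate this in $\omega$ to obtain $\cL f$. Since $D\av{G^2}=m'+f$ and $\partial_uD=-cm'$, the terms containing $m'$ cancel in $\cL(De)$ and $\cL(Df)$. By \eqref{C1},
\[
|\cL(De)|\le|ef|+\frac{C}{n\eta^2},\qquad
|\cL(Df)|\le f^2+\frac{C|e|}{\eta^2}+\frac C{n\eta^3}.
\]
Both are of the required size by \eqref{B1}.

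For the test matrices, \eqref{LG} reads
\[
\cL g_A=ic\,e\av{G^2A}+\frac cn\av{G^\sharp GAG},\qquad\text{and}\quad iD\av{G^2A}=\partial_\omega g_A .
\]
By \eqref{C1}, both $|\av{G^3A}|$ and $|\av{G^\sharp GAG}|$ are at most $\frac1n\|G\|_2\|GAG\|_2\le C\zeta^{-2}\alpha\eta^{-3/2}$. Consequently
\[
|\cL\,\partial_\omega g_A|\le C|f|\,|\partial_\omega g_A|+C\Big(|e|+\frac1j\Big)\zeta^{-2}\alpha\eta^{-3/2}\le C\,\frac\zeta\eta\cdot\zeta^{-1}\alpha\eta^{-1/2}.
\]
In the situation of \eqref{B3} we get from \eqref{C3}
\[
|\cL g_A|\le C\zeta^{-2}j^{-1/30}\alpha\,\eta_u^{-1/2}=C\zeta^{38}\eta_1^{1/30}/\eta_u .
\]

It remains to treat $\tr(\Omega A)^p$. Put $T_k=\zeta^{-k^2}n\eta_u^{1-k/2}\alpha_p(A)^k$ for $1\le k\le p$. The terms in which $\cL$ acts on a single factor $\Omega$ are $\lesssim(j^{-1/30}+j^{-1})T_p/\eta_u$, by \eqref{fact} and \eqref{LG}. In the other terms two different factors $\Omega$ are differentiated once each. They form a sum of $O(\log^2n)$ expressions which, up to bounded coefficients, equal
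\[
\frac1n\E\tr\big(\widehat WP\widehat WQ\big),\qquad P=G(s)M_kG(t),\quad Q=G(t)M_{p-k}G(s),
\]
with $s,t\in S$ and $1\le k<p$. By \eqref{wick} each of them is at most $\frac1n[P][Q]$ in modulus, where $[P]=|\tr P|+|\tr JP|+\|P\|_2$. We claim that
\begin{equation}\label{loops}
[P]\le CT_1/\eta_u\quad(k=1),\qquad[P]\le C\zeta^{-1}T_k/\eta_u\quad(k\ge2).
\end{equation}
For $k\ge2$, \eqref{fact} gives $[P]\le3\|B\|_k^k/\eta_u$. If $k$ is even we apply \eqref{B4}. If $k$ is odd we first use $\|B\|_k^{2k}\le\|B\|_{k-1}^{k-1}\|B\|_{k+1}^{k+1}$.

For $k=1$ the bound on $\|P\|_2$ follows from \eqref{fact} and \eqref{B4}. Moreover $\tr JP=-\tr G(-s)JAG(t)$. So it suffices to prove, for all $A\in\cA$ and $s,t\in S$, that
\begin{equation}\label{single}
|\av{G(t)G(s)A}|\le C\zeta^{-1}\alpha\,\eta_u^{-1/2}.
\end{equation}
Let $g(s)=\av{G(s)A}$. The left-hand side equals $|g(s)-g(t)|/|s-t|$, or $|g'(s)|$ if $s=t$. By \eqref{B2}, $|g'(\eta)|\le C\zeta^{-1}\alpha\eta^{-1/2}$ on $[\eta_u,\eta(u,K)]$. If $A$ is off-diagonal, then $g$ is even and \eqref{single} follows. If $A$ is block diagonal, then $g$ is odd, and the bound on $g'$ settles the case $st>0$. For $st<0$ we integrate this bound, starting from \eqref{B3}. As $\eta_1^{1/30}\le\alpha\sqrt{\eta_u}$, this gives $|g(\eta)|\le C\zeta^{-1}\alpha\sqrt\eta$, and \eqref{single} follows again. This proves \eqref{loops}.

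Finally, $T_kT_{p-k}=\zeta^{2k(p-k)}n\eta_uT_p$. Hence $\frac1n[P][Q]$ is at most $C\zeta^2T_p/\eta_u$ for $p=2$, and at most $C\zeta^4T_p/\eta_u$ for $p\ge4$. All conditions of Lemma \ref{cont} are verified.
\end{proof}

The number of singular values in $[0,\eta]$ is at most $2n\eta\,y(\eta)$. So \eqref{B1} at $u=1$ proves part (a) of Proposition \ref{prop} for $\eta\le2$. For larger $\eta$ it is trivial.

\medskip\noindent\textbf{The least singular value.}
We need a crude version of the Gaussian estimate in \cite{SST} that allows for complex coefficients.

\begin{lemma}\label{gauss}
Let $P,Q\in\CC^{\ell\times k}$ satisfy $P^*P\ge I$ and $Q^*Q\ge I$. Let $W$ be an $\ell\times\ell$ matrix with i.i.d.\ real standard Gaussian entries. Then for every $M_0\in\CC^{k\times k}$ and $t>0$,
\[
\PP\big(s_{\min}(M_0+P^*WQ)\le t\big)\le8k^3t .
\]
\end{lemma}

\begin{proof}
By the orthogonal invariance of $W$ we may assume that $P$ and $Q$ each have at most $2k$ nonzero rows. Put $M=M_0+P^*WQ$. For complex $W$ this takes every value, so $\det M$ is a nonzero polynomial and $M$ is almost surely invertible. If $s_{\min}(M)\le t$, then $\|QM^{-1}P^*\|\ge1/t$. Hence one of $4k^2$ fixed entries of $QM^{-1}P^*$ has modulus at least $1/(2kt)$. The entry $(b,a)$ is the logarithmic derivative of $\det M$ with respect to $W_{ab}$, and $\det M$ is affine in $W_{ab}$. So, given the other variables, this entry vanishes or has the form $(W_{ab}-w)^{-1}$ with $w\in\CC$. Its modulus is at least $1/(2kt)$ with probability at most $2kt$.
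\end{proof}

We now prove part (b). Write
\[
\eta=\eta_1,\qquad j=j_1=n^\varepsilon,\qquad b=\ell/n\sim j^{-200},\qquad d=\lceil j^{42}\rceil .
\]
The upper right $\ell\times\ell$ block of the matrix is covered by the $2\ell-1$ diagonals with $r>n-2\ell$, and each of them has fewer than $2\ell$ entries. Choose $r_1,\dots,r_d$ independently and uniformly among them. Let $V^{(i)}$ be a fresh copy of $V_{r_i}$, and put
\[
X'=\X_n+\sum_{i=1}^d\big(V^{(i)}-V_{r_i}\big).
\]
The $r_i$ are distinct with probability $1-o(1)$, and conditionally on this $X'$ has the law of $\X_n$. So it suffices to bound $s_{\min}(X'-z)$. We do this conditionally on $\X_n$, assuming that \eqref{B1}--\eqref{B4} hold at $(1,\X_n)$.

Let $k\le Cj$ be the number of singular values of $\X_n-z$ in $[0,\eta]$. Let $U_L,U_R\in\CC^{n\times k}$ contain the corresponding left and right singular vectors. By \eqref{weight} and \eqref{B4} with $p=2$,
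\[
\|U_L^*\Pi_LU_L-\pi_LI\|\le C\eta\|xA_Lx\|_2\le C\zeta^{-2}j^{1/2}\eta^{1/30}=o(b),
\]
and likewise on the right. Together with \eqref{pi} this gives
\begin{equation}\label{mass}
U_L^*\Pi_LU_L\ge C^{-1}b\,I,\qquad U_R^*\Pi_RU_R\ge C^{-1}b\,I .
\end{equation}
For $V\in\cV$ supported on one of the short diagonals, \eqref{pool} and \eqref{B4} give
\begin{equation}\label{beta}
\|x\widehat Vx\|_2\le\zeta^{-2}\|V\|_2\le\beta:=2\zeta^{-3}\sqrt b .
\end{equation}

In the bases of singular vectors write $\X_n-z=\diag(S_0,S_1)$, where $S_0$ contains the $k$ small singular values. Put $\Lambda=\diag(\eta I,S_1)$. By \eqref{weight} and \eqref{beta},
\[
\Lambda^{-1/2}(X'-z)\Lambda^{-1/2}=\diag(S_0/\eta,\,I)+\mathcal E,\qquad\|\mathcal E\|\le Cd\beta=o(1).
\]
If $k=0$, then $s_{\min}(X'-z)\ge\eta/2$ and we are done. Otherwise the Schur complement of the lower right block equals $M+O(d^2\beta^2)$ in operator norm, where
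\[
M=S_0/\eta+\sum_{i=1}^d\xi_i,\qquad\xi_i=\eta^{-1}U_L^*\big(V^{(i)}-V_{r_i}\big)U_R .
\]
Put $t=j^{-5}\sqrt{db}$. Then $d^2\beta^2/t\le j^{69}\sqrt b\to0$. On the event $s_{\min}(M)\ge t$, the block inversion formula therefore yields
\[
s_{\min}(X'-z)\ge C^{-1}\eta t\ge n^{-1-100\varepsilon}.
\]
It remains to show that this event has probability $1-o(1)$.

Given $\X_n$, the $\xi_i$ are i.i.d.\ vectors in $\R^{2k^2}$ with $\|\xi_i\|_2\le C\beta$. Let $M^G$ be Gaussian with the same mean and covariance as $M$. The covariance of $\xi_i$ dominates the average of its conditional covariances given $r_i$. Since $C_r'\ge cI$, the covariance of $M^G$ dominates that of
\[
\Big(\frac{cd}{2\ell n}\Big)^{1/2}\eta^{-1}\,(\Pi_LU_L)^*\,W\,(\Pi_RU_R).
\]
Here $\Pi_LU_L$ and $\Pi_RU_R$ are regarded as $\ell\times k$ matrices, and $W$ is as in Lemma \ref{gauss}. By \eqref{mass} this matrix has the form $C^{-1}j^{-1}\sqrt{db}\;P^*WQ$ with $P^*P,Q^*Q\ge I$. Thus $M^G$ has the law of this matrix plus an independent one, and Lemma \ref{gauss} gives
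\[
\PP\big(s_{\min}(M^G)\le2t\big)\le Cj^3\cdot j^{-4}\to0 .
\]

To return to $M$, let $\varphi=\min\{1,(2-s_{\min}/t)_+\}$, which is $t^{-1}$-Lipschitz. Convolve $\varphi$ with the Gaussian density of covariance $h^2I$ on $\R^{2k^2}$. This changes it by at most $Ckh/t$, and the third derivatives of the result in unit directions are at most $C/(th^2)$. We replace the $\xi_i$ one at a time by Gaussian vectors with the same mean and covariance. With $h=d^{1/3}\beta$, Taylor's formula gives
\[
|\E\varphi(M)-\E\varphi(M^G)|\le\frac Ct\Big(kh+\frac{d\beta^3}{h^2}\Big)\le C\zeta^{-3}j^6d^{-1/6}\to0 .
\]
Hence $\PP(s_{\min}(M)<t)\to0$, and (b) is proved.

\medskip\noindent\textbf{The determinant.}
Let $s_1,\dots,s_n$ be the singular values of $\X_n-z$ and let $\bar\eta=\eta(1,K)$. Then
\[
\frac1n\log|\det(\X_n-z)|=\frac1{2n}\sum_i\log(s_i^2+\bar\eta^2)-\int_0^{\bar\eta}y(\eta)\,d\eta .
\]
By (b) and \eqref{B1}, with probability tending to one,
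\[
\int_0^{\eta_1}y(\eta)\,d\eta=\frac1{2n}\sum_i\log\Big(1+\frac{\eta_1^2}{s_i^2}\Big)\lesssim\eta_1\,y(\eta_1)\lesssim n^{-1+\varepsilon}.
\]
On the remaining range we substitute $\eta=\eta(1,\omega)$. We use \eqref{B1}, $cm(\omega_*)\to\omega_z$ and $m(K)\le1/K$ to get
\[
\int_{\eta_1}^{\bar\eta}y(\eta)\,d\eta=\int_{\omega_*}^Km(1-cm')\,d\omega+o(1)
=L(z,K)-L(z,\omega_z)+\frac{\omega_z^2}{2c}+O(K^{-2})+o(1).
\]
By the bounds on second moments, both $L(z,K)$ and $\frac1{2n}\sum_i\log(s_i^2+\bar\eta^2)$ equal $\log K+O(K^{-2})$, the latter in $L^1$. The constants in these $O$-terms do not depend on $K$. Letting $n\to\infty$ and then $K\to\infty$ completes the proof of Proposition \ref{prop}.\qed

\medskip
The next lemma shows that points outside $\cD$ need not be considered. For Brown measures of free sums, statements of this kind can be found in \cite{BYZ}. We give a direct proof.

\begin{lemma}\label{support}
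The function $\cU$ is subharmonic, and $\mu=\frac1{2\pi}\Delta\cU$ is a probability measure with $\mu(\cD)=1$.
\end{lemma}

\begin{proof}
Let $A=\Gamma_n-z$ and $\omega>0$. Then
\[
\Delta_z\frac1{2n}\log\det(A^*A+\omega^2)=\frac{2\omega^2}n\tr\big[(A^*A+\omega^2)^{-1}(AA^*+\omega^2)^{-1}\big].
\]
Using the Cauchy--Schwarz inequality and passing to the limit, we get, in the sense of distributions,
\begin{equation}\label{lap}
0\le\Delta_zL(z,\omega)\le2\int\frac{\omega^2}{(s^2+\omega^2)^2}\,d\nu_z(s).
\end{equation}
The function $L$ is upper semicontinuous on $\CC\times[0,\infty)$, and the maximum defining $\cU$ is attained in $[0,1]$. So $\cU$ is subharmonic, and $|\cU-L(\cdot,1)|\le1/(2c)$. The bound $\E\|\Gamma_n\|_2^2\le Cn$ implies $L(z,1)=\log|z|+o(1)$ as $z\to\infty$. Hence $\mu$ has total mass one.

Now fix $z_0\notin\cD$. For a subharmonic function $v$ let $N_\varrho(v)$ be its mean over the circle $|z-z_0|=\varrho$, minus $v(z_0)$. By Jensen's formula, $N_\varrho(v)$ bounds the mass that $\frac1{2\pi}\Delta v$ gives to the disc of radius $\varrho/3$ around $z_0$.

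For $t>0$ let $T=((\Gamma_n-z_0)^*(\Gamma_n-z_0)+t^2)^{-1}$. By concavity of $\log\det$,
\[
\log\det(A^*A+\omega^2+t^2)\le\log\det T^{-1}+\big(|z-z_0|^2+\omega^2\big)\tr T-2\,\mathrm{Re}\big(\overline{(z-z_0)}\,\tr T(\Gamma_n-z_0)\big).
\]
Since $z_0\notin\cD$, we have $\lim\frac1n\E\tr T\le1/c$. Divide by $2n$, take expectations and let $n\to\infty$ along a subsequence. This gives $\cU(z)\le L(z_0,t)+|z-z_0|^2/(2c)$, up to a real linear function of $z-z_0$. Averaging over the circle and letting $t\to0$ yields $N_\varrho(\cU)\le\varrho^2/(2c)$. As this holds for every $z_0\notin\cD$, the restriction of $\mu$ to $\cD^c$ is absolutely continuous.

The function $v=L(\cdot,0)$ is subharmonic and agrees with $\cU$ on $\cD^c$. Fix $\tau>0$. We have $v\le L(\cdot,\tau\varrho)$ and $L(z_0,\tau\varrho)\le v(z_0)+\tau^2\varrho^2/(2c)$. On the disc $|z-z_0|\le\varrho$ the singular values move by at most $\varrho$. So \eqref{lap} gives
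\[
\frac{N_\varrho(v)}{\varrho^2}\le\frac{\tau^2}{2c}+C_\tau\int\frac{\varrho^2}{(s^2+\varrho^2)^2}\,d\nu_{z_0}(s).
\]
The integral tends to $0$ with $\varrho$, because $\int s^{-2}d\nu_{z_0}<\infty$. As $\tau$ is arbitrary, $\Delta v$ has density zero at every point of $\cD^c$.

We now use the following result of \cite{APR}: if the Laplacian of a locally integrable function is a locally finite measure, then its absolutely continuous part vanishes almost everywhere on each level set of the function. Applied to $\cU-v$, it shows that the density of $\mu$ vanishes almost everywhere on $\cD^c$. Thus $\mu(\cD^c)=0$.
\end{proof}

\medskip\noindent\textbf{Conclusion of the proofs.}
Let $\cU_n(z)=\frac1n\log|\det(\X_n-z)|=\int\log|\lambda-z|\,d\mu_n(\lambda)$. Since $\int|\lambda|^2d\mu_n\le\frac1n\|\X_n\|_2^2$, the expected integral of $\cU_n^2$ over any compact set is bounded in $n$. With Proposition \ref{prop} and uniform integrability we obtain, for $\varphi\in C_c^\infty(\cD)$,
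\[
\int\varphi\,d\mu_n=\frac1{2\pi}\int\Delta\varphi\;\cU_n\,d^2z\longrightarrow\frac1{2\pi}\int\Delta\varphi\;\cU\,d^2z=\int\varphi\,d\mu
\]
in probability. As $\mu(\cD)=1$, it follows that $\mu_n\Rightarrow\mu$ in probability along our subsequence. The measure $\mu$ depends only on $c$ and the family $(\nu_z)$. Every subsequence has a further subsequence to which this applies, and it applies to both ensembles at once. This proves Theorem \ref{main}(i).

For (ii) and (iii) we identify $\nu_z$ by counting paths, as in \cite{FL1,Loewe}. Consider the expected normalized trace of a word of length $2k$ in $\Gamma_n$ and $\Gamma_n^T$. Words of odd length contribute zero. By Wick's formula we get a sum over pairings, in which paired letters use the same diagonal. A letter $\Gamma_n$ on diagonal $r$ is a step $+r$ of a closed path in $\{1,\dots,n\}$, and a letter $\Gamma_n^T$ is a step $-r$. Given the pairing, the path is determined by one of its points and by the diagonals $r_1,\dots,r_k$ of the pairs. Its weight is $n^{-k-1}$ times a product of $k$ entries of the matrices $C_r-cI$. So each pairing contributes at most $C^k$.

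If some pair joins two equal letters, closing the path imposes a nontrivial linear condition on $r_1,\dots,r_k$, and the contribution is $O(1/n)$. Otherwise the path closes automatically. The two positions $p,p'$ that a pair uses on its diagonal then differ by a signed sum of the $r_i$ of those pairs that cross it.

Assume the hypotheses of (ii). For a non-crossing pairing we always have $p=p'$, so the contribution is the same as for $C_r=I$. If a pair on diagonal $r$ is crossed by another pair, we take $p$ as a free parameter and sum first over the diagonal of the other pair. This produces at most
\[
C\sum_{p'}|C_r(p,p')|\le C\big(n\,(C_r^2)(p,p)\big)^{1/2}\le C\big(n\|C_r\|\big)^{1/2}=o(n).
\]
So crossing pairings are negligible, and $\nu_{n,z}$ has the same limiting moments as for $C_r=I$. That limit law has compact support. Hence $\nu_z$, and with it $\mu$, is the same as for i.i.d.\ standard Gaussian entries. By \cite{Bai,TV}, $\mu$ is the circular law. This proves (ii).

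Under the hypotheses of (iii), write $\gamma(t)-c\,\mathbf 1_{\{t=0\}}$ as the Fourier transform of a finite measure on the circle. The contribution of each remaining pairing becomes an integral of normalized exponential sums over the lattice points of a fixed convex polytope dilated by $n$. Each such sum converges, to the volume of the polytope if the character is trivial and to $0$ otherwise. By dominated convergence all moments of $\nu_{n,z}$ converge. The moment of order $2k$ is at most $C^k(2k-1)!!$, so Carleman's condition holds. Therefore $\nu_{n,z}$ converges along the full sequence, and so does $\mu_n$. If the spectral measure has no atoms, Wiener's lemma gives $\|C_r\|\le\sum_{|t|<n}|\gamma(t)|=o(n)$. For $\gamma(0)=1$ we can then apply (ii). Theorem \ref{main} is proved.

For Theorem \ref{small} it suffices, by Proposition \ref{prop}, to show that $|z|<1$ implies $z\in\cD$. We have seen that $\nu_z$ is the limit for i.i.d.\ entries of variance $1-c$. For this law it is known (see \cite{Bai,BC}) that $\bar m=\partial_\omega L(z,\omega)$ is the unique positive solution of
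\[
\bar m=\frac{w}{w^2+|z|^2},\qquad w=\omega+(1-c)\bar m .
\]
Choose $w>0$ with $1-c<w^2+|z|^2<1$, and define $\bar m$ and $\omega$ by these equations. Then $\omega>0$ and $c\bar m-\omega=\bar m-w>0$. This says that $c\int(s^2+\omega^2)^{-1}d\nu_z>1$, so $z\in\cD$.\qed

\begin{example}
In each case the diagonals are independent copies of the process described.
\begin{itemize}
\item[(a)] Take the Rudin--Shapiro subshift of $\{-1,1\}^{\mathbb Z}$ with its unique invariant measure. The coordinates are centered and uncorrelated, and there are only $O(n)$ words of length $n$, see \cite{Queffelec}. So $\X_n$ takes at most $e^{Cn\log n}$ values. It nevertheless obeys the circular law and the bounds of Theorem \ref{small}.
\item[(b)] Let $\vartheta_r,\phi_r$ be independent and uniform on $[0,1]$, let $\sigma$ be irrational, and put
\[
a(p,p+r)=\sqrt2\,\cos\Big(2\pi\Big(\tbinom p2\sigma+p\,\vartheta_r+\phi_r\Big)\Big).
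\]
Each diagonal is read off an orbit of the skew shift, which is ergodic, has entropy zero and is not weakly mixing. The entries are uncorrelated with variance one, so the same conclusions hold.
\item[(c)] Take any centered stationary process with all moments whose covariance function $\gamma$ is convex and decreases to $0$ on $\{0,1,2,\dots\}$, with $\gamma(0)=1$ and $1-2\gamma(1)+\gamma(2)>0$. Expanding in Fej\'er kernels shows that the spectral density is at least $1-2\gamma(1)+\gamma(2)$. So the circular law holds, however slowly $\gamma$ decays.
\item[(d)] Suppose that (A2) holds, the variances equal one, and distinct entries of a diagonal have a constant correlation $\gamma_1\in(0,1)$, as in \cite{FL2}. By Theorem \ref{main}(iii), $\mu_n$ converges in probability to a law that depends only on $\gamma_1$.
\end{itemize}
\end{example}

\end{document}
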